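# Stable Memory Allocation with Random Wiring: General Limits and a Near-Optimal Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's theory the hippocampus is a stable memory allocator (SMA). It maps activity patterns to sets of about $r$ out of $n$ neurons, keeping close patterns close and distant patterns distant. Mou, Wang and Wang realized an SMA by a randomly wired network and asked whether a neural SMA can have a constant Lipschitz factor.

We determine the optimal Lipschitz factor under random wiring, up to a polylogarithmic factor. In our model the first layer has polynomially many summation sites, and each possible synapse is present independently with probability $d/n$, where $\ln^8 n\le d\le n/2$. The rest of the circuit may be any function of the synaptic sums that is chosen independently of this wiring. Suppose that $r\le n/2$, that the required output separation is a small constant times $r$, and that the capacity $K$ lies between a fixed power of $n$ and $e^{cr}$. Then the optimum is
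$$\tilde\Theta\Big(1+\frac{r\sqrt d}{n}+\frac{d\ln K}{n}\Big).$$
For $r=\Theta(n)$, a constant factor is therefore impossible at any depth, and exponential capacity forces a factor of nearly $d$. One layer of threshold neurons, in groups that share their afferents, attains the bound. The capacity limit is topological and comes from Gromov's waist inequality.

## 1 Introduction

A circuit that assigns neurons to new memories has two opposing duties. It must ignore small changes in its input, and it must give different items clearly different representations. Many models of the brain ask a randomly connected network to do both, using neurons that each receive many synapses. It is natural to ask how well any such network can do.

Valiant made the task precise within his neuroidal model [19, 20]. He proposed that the hippocampus is a stable memory allocator, with three properties called stability, continuity and orthogonality. Mou, Wang and Wang [15] formalized these properties and introduced the capacity of an SMA. They analyzed a three-layer random network with connection probability of order $n^{-\gamma}$. With $\Theta(n)$ active outputs, their bound on the effect of one flipped input is $O(n^{(3-\gamma)/4}\log^2 n)$ flipped outputs. They left open whether a neural SMA can have a constant Lipschitz factor.

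One might try more layers, wider layers, recurrence or another form of inhibition. We treat all of these at once, by allowing an arbitrary computation after the first layer of random synapses, provided that it is independent of their placement. Suppose that this layer has polynomial width and fan-in $d$, with $\ln^8n\le d\le n/2$, and that the capacity $K$ is at least a fixed power of $n$. We prove that the Lipschitz factor $\mu$ and the output separation $B$ satisfy
$$\mu\gtrsim \frac{B\sqrt d}{n}\qquad\text{and}\qquad \ln K\lesssim \frac{\mu n}{d}\,\ln^4 n .$$
A single layer nearly attains both bounds at once. For random wiring in the regime of [15], the answer to their question is thus negative, and the best possible factor is $\Theta(n^{(1-\gamma)/2})$.

Noise amplification by particular random networks was studied by Babadi and Sompolinsky [2], and the role of fan-in by Litwin-Kumar et al. [13]. Papadimitriou and Vempala [17] analyzed random projection followed by winner-take-all. These works fix the nonlinearity. Lower bounds for binary embeddings [7, 23] allow general maps, but they bound the number of output bits. The general limits in [15] do not involve the wiring. Topology has been used to limit continuous dimension reduction [14] and deterministic rounding [21], and [14] uses a waist inequality. In our problem the inputs and outputs are both discrete, and the obstruction appears only because the wiring is random.

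Section 2 gives the model and the main theorem. Section 3 states the two limits and the three lemmas behind them. Section 4 describes the network. The proofs are in the Appendix.

## 2 Formulation of randomly wired SMA

### 2.1 Basic requirements

We write $|x|$ for Hamming weight and $d_H$ for Hamming distance. The following is the definition of [15], at a fixed size $n$.

**Definition 1.** A random map $h:\{0,1\}^n\to\{0,1\}^n$ is an *SMA* with parameters $\langle\delta,\mu,\kappa,A,B,r\rangle$, capacity $K$ and error $\varepsilon$ if the following holds. For every set $S$ of at most $K$ inputs, each of weight greater than $\kappa n$, with probability at least $1-\varepsilon$:

- **Stability:** $\big||h(x)|-r\big|\le\delta r$ for all $x\in S$.
- **Continuity:** $d_H(h(x),h(y))\le\mu\, d_H(x,y)$ for all $x\in S$ and $y\in\{0,1\}^n$.
- **Orthogonality:** $d_H(h(x),h(y))>B$ for all $x,y\in S$ with $d_H(x,y)>A$.

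We always take $\mu\ge1$, $B\ge0$ and $K\le2^n$. In [15] the error must tend to zero. Our construction meets that requirement, and our limits hold even for error $1/2$.

### 2.2 Mathematical formulation of random wiring

**Definition 2.** A random map $h$ is *randomly wired*, with width $N$ and fan-in $d=pn$, if
$$h(x)=G(Wx).$$
Here $W\in\{0,1\}^{N\times n}$ has independent Bernoulli$(p)$ entries, and $G:\mathbb Z_{\ge0}^N\to\{0,1\}^n$ is any function, possibly random, that is independent of $W$.

A row of $W$ is a site where synaptic inputs are added. A neuron may own several rows, for example an excitatory and an inhibitory one, or one for each dendritic branch. The function $G$ sees all the sums exactly, and there is no limit on its complexity. It can include subtractive or divisive inhibition, global winner-take-all, and any number of further feedforward or recurrent layers.

The network of [15] has this form. Its first-layer neurons threshold sums with weights $+1$ and $-1$, each of some probability $p_0$. Such a weight is the difference of two independent Bernoulli$(p)$ variables with $p(1-p)=p_0$.

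Definition 2 excludes a designed first layer, and it excludes later layers that have learned $W$. Some such exclusion is necessary, since the bit-sampling allocator of [15, Section 2.4] has $\mu=1$ and exponential capacity.

### 2.3 Relating continuity to capacity

**Theorem 1.** Fix $\delta\ge0$, $\kappa\in[0,1/20]$, $a\in(0,1/10]$, $\varepsilon\in(0,1/2]$ and $c_0\ge1$. There are an absolute constant $C_0\ge1$ and a constant $b_0=b_0(a)>0$ such that the following holds for every fixed $b\in(0,b_0]$ and all large $n$. Let
$$\ln^8n\le d\le n/2,\qquad r\le n/2\ \text{an integer},\qquad n^{C_0}\le K\le e^{b_0r}.$$
Let $\mu^*$ be the infimum of $\mu$ over randomly wired SMAs with fan-in $d$, width at most $n^{c_0}$, parameters $\langle\delta,\mu,\kappa,an,br,r\rangle$, capacity $K$ and error $\varepsilon$. Then
$$c\Big(1+\frac{r\sqrt d}{n}+\frac{d\ln K}{n\ln^4n}\Big)\le\mu^*\le C\Big(\ln n+\frac{r\sqrt d}{n}+\frac{d\ln K}{n}\Big),$$
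where $c,C>0$ depend only on $a$, $b$ and $c_0$.

For $r=\Theta(n)$ there are two regimes. Up to capacity $\exp(n/\sqrt d)$ we have $\mu^*=\Theta(\sqrt d)$, with no logarithmic gap. Beyond that point $\mu^*$ grows in proportion to $\ln K$, up to logarithms, and it reaches $\tilde\Theta(d)$ at exponential capacity.

For sparser outputs, a constant factor requires $r=O(n/\sqrt d)$ and $\ln K=O((n/d)\ln^4n)$. Theorem 4 shows that it is attained once $r\le n^{1-\epsilon}/\sqrt d$ and $\ln K\le n^{1-\epsilon}/d$, for any fixed $\epsilon>0$.

## 3 Theoretical analysis

Put $\ell=\ln(nN)$. In this section and its proofs we assume that
$$p\le\tfrac12,\qquad d\ge\ell^7,\qquad \kappa\le\tfrac1{20},\qquad A\le\tfrac n{10},\tag{1}$$
and that $n$ exceeds an absolute constant. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.1 Upper bound of capacity

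**Theorem 2.** Under (1), every randomly wired SMA with error at most $1/2$ satisfies
$$\ln K\le C\,\frac{\mu n}{d}\,\ell^4 .$$

A circuit that uses only $\mu n/d$ rows receives about $\mu$ synapses from each input, which is the obvious way to obtain continuity. The theorem says that no way of combining more rows gives a much larger capacity. Its proof does not use stability, and it applies even when $B=0$.

### 3.2 Lower bound of the Lipschitz factor

**Theorem 3.** There is an absolute constant $C_0$ such that, under (1), every randomly wired SMA with error at most $1/2$ and capacity $K\ge n^{C_0}$ satisfies
$$\mu\ge c\,\frac{B\sqrt d}{n}.$$

### 3.3 Technical lemmas

A *column* is a vector of $N$ independent Bernoulli$(p)$ entries. Let $\pi_s$ be the law of the sum of $s$ independent columns, so that $Wx\sim\pi_{|x|}$. Set
$$t=\lfloor n/10\rfloor,\qquad T=\lceil1/p\rceil,\qquad I=\{v:\Pr[\mathrm{Bin}(t,p)=v]\ge e^{-2\ell}\},\qquad\Omega=I^N .$$
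The set $I$ is an interval, and $\pi_t(\Omega)\ge1-N(t+1)e^{-2\ell}\ge1-1/n$. The *sensitivity* of $G$ at $z$ is
$$\mathrm{sen}_G(z)=\mathbb E\,d_H\big(G(z),G(z+\xi)\big),\qquad\xi\sim\pi_T .$$
It measures the effect of activating $T$ more inputs, which moves each sum by about one unit.

**Lemma 1 (low sensitivity forces a large fiber).** For every $G:\mathbb Z_{\ge0}^N\to\{0,1\}^n$ and $1\le M\le n$, there is a set $\mathcal B\subseteq\Omega$ with $\pi_t(\mathcal B)\ge e^{-CM\ell}$ such that either $\mathrm{sen}_G>M$ on $\mathcal B$, or $G$ is constant on $\mathcal B$.

To prove this we interpolate $G$ to a continuous map into $[0,1]^n$. Low sensitivity keeps the image near the faces of dimension $O(M)$. A continuous map into a space of such low dimension must have a large fiber.

**Lemma 2 (isoperimetry).** For every $f:\mathbb Z_{\ge0}^N\to\{0,1\}$ and $Z\sim\pi_t$,
$$\operatorname{Var}f(Z)\le C\sqrt d\;\mathbb E\,\mathrm{sen}_f(Z).$$

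These lemmas produce rare bad events, with probability taken over the wiring. That alone does not limit capacity, because an SMA may fail on a small fraction of wirings. We must show that a *typical* wiring meets the bad event at some input in a small set chosen in advance.

**Lemma 3 (typical wirings hit every large target).** In each case below there is a random set $S$ of inputs of weight $t$, supported on the first $4t$ coordinates and independent of $W$, such that
$$\Pr[\,Wx\in\mathcal B\text{ for some }x\in S\,]\ge0.9$$
for every $\mathcal B\subseteq\Omega$ of the stated measure. The law of $S$ does not depend on $\mathcal B$.

1. For $\ell^2/p\le L\le cn/\ell^2$ and targets with $\pi_t(\mathcal B)\ge e^{-L}$, one can take $\ln|S|\le L\ell^2$.
2. For targets with $\pi_t(\mathcal B)\ge C_*\ell^3/d$, where $C_*\ge1$ is a suitable absolute constant, one can take $|S|\le n^C$.

Work on random discrepancy gives conditions under which sums of random columns reach a given point or box [1, 5]. Here the target is arbitrary, and $N$ may be much larger than $n$.

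## 4 A feedforward neural network near the limits

### 4.1 Assumptions on the neurons

We use threshold neurons with random, fixed synapses of weight $\pm1$. The neurons are arranged in groups. Those in one group read the same two synaptic sums and have different thresholds. This sharing of afferents is an assumption beyond those of [15].

### 4.2 Description of the network

Take $m\le r$ groups and $N=2m$ rows $W_1,\dots,W_{2m}$. The potential of group $k$ is
$$\zeta_k(x)=\langle W_{2k-1}-W_{2k},\,x\rangle .$$
Write $r=r_1+\dots+r_m$ with $r_k\in\{\lfloor r/m\rfloor,\lceil r/m\rceil\}$. For each $0\le i<r_k$, group $k$ has two output neurons. One fires when $\zeta_k(x)>i\sqrt d/r_k$, and the other fires when $\zeta_k(x)\le i\sqrt d/r_k$. The remaining $n-2r$ outputs are silent.

### 4.3 SMA functionality

**Theorem 4.** For every $a\in(0,1)$ there are $b_0\in(0,1)$ and $C_a>0$ such that the following holds for large $n$. Let $\ln n\le d\le n/2$, let $r\le n/2$ be an integer, and let $n\le K\le e^{b_0r}$. With
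$$m=\big\lceil\max\{r/\sqrt d,\ b_0^{-1}\ln K\}\big\rceil,$$
the network is an SMA with parameters $\langle0,\mu,0,an,b_0r,r\rangle$, capacity $K$ and error $2/n$, where
$$\mu=C_a\Big(\ln n+\frac{r\sqrt d}{n}+\frac{d\ln K}{n}\Big).$$
If $r\le n^{1-\epsilon}/\sqrt d$ and $\ln K\le n^{1-\epsilon}/d$ for a fixed $\epsilon\in(0,1)$, then for large $n$ one can take $\mu=24/\epsilon$.

## 5 Conclusion and open questions

In the range of Theorem 1, fan-in, output size and capacity determine the best continuity of a randomly wired allocator up to logarithms. No later processing that is independent of the first-layer wiring improves on one threshold layer by more than a factor $O(\ln^4n)$. Within a model based on synaptic sums, a better allocator needs smaller fan-in, structured connections, or later stages that have adapted to the connections.

Several questions remain. We do not know the correct logarithmic factor in Theorem 2. Our limits apply to networks in which no two neurons share afferents, but we have not shown that such networks attain them throughout. It would also be useful to treat continuously distributed synaptic strengths, and to find how much a circuit must learn about its own wiring in order to escape the limits.

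## Appendix

### Tools

Besides standard facts about entropy and about binomial and hypergeometric laws, we use three results.

**(T1) Gaussian waist inequality** (Gromov [9]; see [12, Theorem 1.1]). Let $1\le k\le N'$ and let $f:\mathbb R^{N'}\to\mathbb R^k$ be continuous. Then $f$ has a fiber whose $\epsilon$-neighborhood, for every $\epsilon>0$, has standard Gaussian measure at least that of the centered ball of radius $\epsilon$ in $\mathbb R^k$.

**(T2) Expectation thresholds** (Park and Pham [18]). Let $\mathcal F$ be a nontrivial increasing family on a finite set $X$, whose minimal members have size at most $m$, where $m\ge2$. Call $\mathcal G$ a cover if every member of $\mathcal F$ contains a member of $\mathcal G$. Suppose that every cover has $\sum_{E\in\mathcal G}\theta^{|E|}>1/2$. Then a random subset of $X$, containing each element independently with probability $\min\{1,C\theta\ln m\}$, lies in $\mathcal F$ with probability at least $1/2$.

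**(T3) Tensorization of maximal correlation** (Witsenhausen [22]). Let $(X_k,Y_k)$ be independent pairs. If $\operatorname{Var}\phi(X_k)\le C\,\mathbb E\operatorname{Var}(\phi(X_k)\mid Y_k)$ for all $k$ and $\phi$, then the same inequality, with the same $C$, holds for the vectors $X$ and $Y$.

The proofs of Lemmas 1 and 2 share one estimate.

**Lemma 4.** Let $V$ have independent coordinates, each supported on at most two consecutive nonnegative integers. Then $\operatorname{Var}f(V)\le18\,\mathbb E\,\mathrm{sen}_f(V)$ for every $f:\mathbb Z_{\ge0}^N\to\{0,1\}$.

*Proof.* Let $\xi\sim\pi_T$ be independent of $V$. Since $p\le1/2$, both $\Pr[\xi_k=0]$ and $\Pr[\xi_k=1]$ are at least $1/8$. So if $V_k\in\{v,v+1\}$, we can generate $V_k+\xi_k$ by a rule that, with probability $1/8$, outputs $v+1$ without looking at $V_k$. It follows that
$$\operatorname{Var}\mathbb E[\phi(V_k+\xi_k)\mid V_k]\le\tfrac78\operatorname{Var}\phi(V_k+\xi_k)$$
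for every $\phi$. By (T3),
$$\operatorname{Var}f(V+\xi)\le8\,\mathbb E\operatorname{Var}(f(V+\xi)\mid V)\le8\,\mathbb E\,\mathrm{sen}_f(V).$$
Finally, $\operatorname{Var}f(V)\le2\operatorname{Var}f(V+\xi)+2\,\mathbb E\,\mathrm{sen}_f(V)$. ∎

### Proof of Lemma 1

**Interpolation.** Let $\bar\pi$ be $\mathrm{Bin}(t,p)$ conditioned on $I$, and let $\psi:[0,1]\to I$ be its quantile function. Each level set of $\psi$ is an interval of length at least $e^{-2\ell}$. Put $\tau=e^{-2\ell}/3$, and let $\eta_1,\dots,\eta_N$ be independent and uniform on $[-\tau,\tau]$. Let $\Phi$ be the standard normal distribution function.

For $g\in\mathbb R^N$ define a random vector $V_g\in\Omega$. Its $k$-th coordinate is obtained by reflecting $\Phi(g_k)+\eta_k$ into $[0,1]$ and applying $\psi$. It has three properties.

- For fixed $g$, Lemma 4 applies to $V_g$, because $2\tau<e^{-2\ell}$.
- If $g$ is standard Gaussian, then $V_g\sim\bar\pi^{\otimes N}$, because a reflected symmetric step preserves the uniform law on $[0,1]$.
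- The total variation distance between $V_g$ and $V_{g'}$ is at most $\|g-g'\|_1/(2\tau)\le e^{3\ell}\|g-g'\|_2$.

In particular $F(g)=\mathbb E\,G(V_g)\in[0,1]^n$ is continuous. Let $\bar F$ be obtained by applying $v\mapsto\min\{1,\max\{0,2v-\frac12\}\}$ to each coordinate of $F$.

**Low dimension.** Call $g$ *calm* if $\Pr[\mathrm{sen}_G(V_g)>M]\le1/n$. Since $\mathrm{sen}_G\le n$, a calm point has $\mathbb E\,\mathrm{sen}_G(V_g)\le2M$. Summing Lemma 4 over the output bits gives
$$\sum_jF_j(g)(1-F_j(g))\le36M.\tag{2}$$
Hence at most $k=\lfloor192M\rfloor$ coordinates of $F(g)$ lie in $(1/4,3/4)$. So $\bar F(g)$ belongs to the set $\Sigma$ of points of $[0,1]^n$ with at most $k$ non-integer coordinates.

Passing from $F_j$ to $\bar F_j$ moves away from $1/2$. Therefore
$$\mathbb E|G_j(V_g)-\bar F_j|=F_j(1-\bar F_j)+(1-F_j)\bar F_j\le2F_j(1-F_j).$$
By (2) and Markov's inequality, every calm $g$ satisfies
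$$\Pr\big[\|G(V_g)-\bar F(g)\|_1\le144M\big]\ge\tfrac12.\tag{3}$$

**The large fiber.** Differences of points of $\Sigma$ lie in finitely many linear subspaces of dimension at most $2k+1$. So a generic linear map $\Pi:\mathbb R^n\to\mathbb R^{2k+1}$ is injective on $\Sigma$. Apply (T1) to $\Pi\circ\bar F$, adding unused variables if $N<2k+1$, and call the resulting fiber $\Gamma$.

By injectivity, $\bar F$ has the same value $u$ at all calm points of $\Gamma$. If there are no such points, take $u=0$. Define
$$\mathcal B_1=\{z\in\Omega:\mathrm{sen}_G(z)>M\},\qquad\mathcal B_2=\{z\in\Omega:\|G(z)-u\|_1\le144M\}.$$
Every $g\in\Gamma$ has $\Pr[V_g\in\mathcal B_1\cup\mathcal B_2]\ge1/n$. This holds by (3) if $g$ is calm, and by definition if it is not. By the total variation bound, the probability is at least $1/(2n)$ for every $g$ within distance $e^{-5\ell}$ of $\Gamma$. Integrating over a Gaussian $g$ gives
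$$\pi_t(\mathcal B_1\cup\mathcal B_2)\ge\frac{\pi_t(\Omega)}{2n}\Big(\frac{e^{-5\ell}}{3\sqrt{2k+1}}\Big)^{2k+1}\ge e^{-CM\ell}.$$
Any two values of $G$ on $\mathcal B_2$ are within distance $288M$, so there are at most $(n+1)^{288M}$ of them. Thus either $\mathcal B_1$ or one level set of $G$ in $\mathcal B_2$ has measure at least $e^{-CM\ell}$. ∎

### Proof of Lemma 2

The statement is a lattice relative of the product inequalities of [3]. As in the rotation argument of [11], we join two weakly dependent samples by a short path with the correct law at every step. We build the path from slice sampling [16] and a walk with momentum [6].

Let $\pi$ be the mass function of $\mathrm{Bin}(t,p)$, which is log-concave, and let $o$ be a mode. Put $w=\lceil3\sqrt{tp(1-p)}\rceil=O(\sqrt d)$, and let $\mathcal C$ be the set of integers in $[o-2w,o+2w]$. The local central limit theorem gives $\pi(o\pm w)\le\pi(o)/16$, and $\pi\ge c\pi(o)$ on $\mathcal C$.

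**A path in one coordinate.** Draw $Z_0\sim\pi$ and a height $H$ uniform on $(0,\pi(Z_0))$. Partition $\mathbb Z$ into blocks of $8w$ consecutive integers, with a uniform shift. Let $J$ consist of those $v$ in the block of $Z_0$ with $\pi(v)>H$. Then $J$ is an interval, and given $J$ the point $Z_0$ is uniform on it.

List $J$ upward and then downward, forming a cycle of length $2|J|$. Start at a random one of the two copies of $Z_0$. Advance around the cycle for a number of steps that is uniform on $\{0,\dots,2|J|-1\}$, and then stay in place. This defines $Z_0,\dots,Z_{16w}$. Write $Z'=Z_{16w}$.

Each $Z_i$ has law $\pi$, and $|Z_{i+1}-Z_i|\le1$. The flows in the two directions across each edge of $\mathbb Z$ are therefore equal, so $(Z_i,Z_{i+1})$ is exchangeable. Given $J$, the points $Z_0$ and $Z'$ are independent and uniform. Two integers at distance at most $4w$ share a block with probability at least $1/2$, so
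$$\Pr[Z_0=v,\ Z'=v']\ge\frac{\min\{\pi(v),\pi(v')\}}{16w}\qquad(|v-v'|\le4w).\tag{4}$$

**The ends are weakly dependent.** Given $\phi$, subtract a constant so that $\sum_{v\in\mathcal C}\phi(v)=0$, and set
$$\mathcal D=\frac1w\sum_{|v-v'|\le4w}\min\{\pi(v),\pi(v')\}\,(\phi(v)-\phi(v'))^2 .$$
Since $\pi\ge c\pi(o)$ on $\mathcal C$, we have $\sum_{\mathcal C}\pi\phi^2\le C\mathcal D$.

For $v\notin\mathcal C$ and $w<i\le2w$, let $v'$ be $v$ moved $i$ steps toward $o$. Log-concavity gives $\pi(v)\le\pi(v')/16$, and hence
$$\pi(v)\phi(v)^2\le2\pi(v)(\phi(v)-\phi(v'))^2+\tfrac18\pi(v')\phi(v')^2 .$$
For fixed $i$ the map $v\mapsto v'$ is injective. Summing over $v$ and averaging over $i$ gives $\sum_{v\notin\mathcal C}\pi\phi^2\le2\mathcal D+\frac18\sum\pi\phi^2$. Together with (4), this yields
$$\operatorname{Var}\phi(Z_0)\le C\mathcal D\le C\,\mathbb E\operatorname{Var}(\phi(Z_0)\mid J).$$

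**All coordinates.** Run the construction independently in the $N$ coordinates, keeping the same notation for the vectors. By (T3),
$$\operatorname{Var}f(Z_0)\le C\Pr[f(Z_0)\ne f(Z')]\le C\sum_{i<16w}\Pr[f(Z_i)\ne f(Z_{i+1})].$$
Fix $i$ and condition on the $N$ unordered pairs $\{Z_{i,k},Z_{i+1,k}\}$. By exchangeability, $Z_i$ and $Z_{i+1}$ are then both uniform on the product of these pairs. The conditional probability that $f(Z_i)\ne f(Z_{i+1})$ is thus at most four times the conditional variance of $f(Z_i)$. By Lemma 4, each term of the sum is at most $72\,\mathbb E\,\mathrm{sen}_f(Z)$. ∎

### Proof of Lemma 3

We choose most of the columns one at a time by rejection sampling, as in online thinning [8]. We choose the last ones together, using (T2). Both stages need to know that conditioning a sum has little effect on a few of its terms.

Put $q=8\ell$ and
$$U_s=\{z\in\mathbb Z_{\ge0}^N:\ z_k\le(1+1/q)ps\text{ for all }k\}.$$
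By (1) and the Chernoff bound, $\max I\le(1+\frac1{2q})pt$.

**Lemma 5.** Let $ps\ge\ell^2$ and $L\ge1$, and let $\mathcal A\subseteq U_s$ satisfy $\pi_s(\mathcal A)\ge e^{-L}$. Condition $s$ independent columns on their sum lying in $\mathcal A$. Let $R_j$ be the density of the first $j$ columns relative to their unconditioned law. Then, with the norm taken under that law,
$$\|R_j\|_q\le\exp(C_1qLj/s)$$
for an absolute constant $C_1\ge1$.

*Proof.* We use Gross's differentiation argument [10] with an entropy inequality of the kind in [4]. For $j>s/q$ the claim follows from $R_j\le e^L$. So let $j\le s/q$.

Put $s'=s-j$, and let $Y\sim\pi_j$ and $\xi\sim\pi_{s'}$. For $y\in\mathbb Z_{\ge0}^N$ define $u(y)=\Pr[y+\xi\in\mathcal A]$. Then $R_j=u(Y)/\mathbb Eu(Y)$. For $0\le v\le s'$ define
$$\sigma(v)=\frac{\Pr[\xi_k=v-1]}{\Pr[\xi_k=v]}=\frac{v(1-p)}{(s'+1-v)p},\qquad\bar\sigma=\min\{\sigma,2\}.$$
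If $y+\xi\in\mathcal A$, then $\xi_k\le(1+1/q)ps<s'$, and so $\sigma(\xi_k)\le(1-4/q)^{-1}\le1+5/q$. Shifting the $k$-th coordinate gives $u(y+e_k)=\mathbb E[\bar\sigma(\xi_k)\mathbf 1_{\mathcal A}(y+\xi)]$. Thus $u(y)=0$ implies $u(y+e_k)=0$, and otherwise
$$\rho_k(y):=\frac{u(y+e_k)}{u(y)}=\mathbb E[\bar\sigma(\xi_k)\mid y+\xi\in\mathcal A]\le1+\frac5q.\tag{5}$$

Let $\lambda=(s'+1)p$. From $\sigma(v)-1=(v-\lambda)/((s'+1-v)p)$ we get
$$|\bar\sigma(v)-1|\le\min\{1,\ 4|v-\lambda|/\lambda\}.$$
By the Chernoff bound, the independent variables $\bar\sigma(\xi_k)$ are subgaussian with variance proxy $C/(ps)$. Their common mean $\sigma_0$ satisfies $1-e^{-cps}\le\sigma_0\le1$, since $\sigma=\bar\sigma$ for $v\le5\lambda/4$.

Write $\theta_k=\rho_k(y)-\sigma_0$. Apply Jensen's inequality to $\sum_k\theta_k(\bar\sigma(\xi_k)-\sigma_0)$, conditionally on $y+\xi\in\mathcal A$. For every $\eta>0$ this gives
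$$e^{\eta\|\theta\|_2^2}\le u(y)^{-1}e^{C\eta^2\|\theta\|_2^2/(ps)}.$$
Take $\eta=ps/(2C)$ and use $N(1-\sigma_0)^2\le1/(ps)$. We obtain
$$\sum_k(\rho_k(y)-1)^2\le\frac C{ps}\Big(1+\ln\frac1{u(y)}\Big).\tag{6}$$

Write $\operatorname{Ent}f=\mathbb Ef\ln f-\mathbb Ef\ln\mathbb Ef$. A nonnegative function of one Bernoulli$(p)$ bit satisfies
$$\operatorname{Ent}f\le\frac{\operatorname{Var}f}{\mathbb Ef}\le p\,\frac{(f(1)-f(0))^2}{f(0)}.$$
Tensorize this over the $Nj$ entries that make up $Y$, each of which is zero with probability at least $1/2$. For $1\le\alpha\le q$, (5) gives $|\rho_k^\alpha-1|\le e^5\alpha|\rho_k-1|$. Hence, with $u=u(Y)$ and with terms where $u=0$ read as zero, (6) gives
$$\operatorname{Ent}(u^\alpha)\le2pj\,\mathbb E\Big[u^\alpha\sum_k(\rho_k^\alpha-1)^2\Big]\le C\alpha^2\frac js\,\mathbb E\Big[u^\alpha\Big(1+\ln\frac1u\Big)\Big].$$
Let $H(\alpha)=\ln\|u\|_\alpha$, so that $H(\alpha)\ge-L$. Entropy is nonnegative, so $\mathbb E[u^\alpha\ln u]\ge H(\alpha)\,\mathbb Eu^\alpha$. Therefore
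$$H'(\alpha)=\frac{\operatorname{Ent}(u^\alpha)}{\alpha^2\,\mathbb Eu^\alpha}\le C(1+L)\frac js .$$
Integrate from $1$ to $q$. ∎

**Lemma 6.** Let $L\ge1$ and let $m$ be an integer with $C_2\ell(L+\ell^2/p)\le m\le t$, where $C_2$ is a large absolute constant. There is a random set $S_0$ of at most $e^{CL}$ inputs of weight $t-m$, supported on the first $3t$ coordinates and independent of $W$, with the following property. For every $\mathcal B\subseteq\Omega$ with $\pi_t(\mathcal B)\ge e^{-L}$, with probability at least $0.95$ some $x\in S_0$ satisfies
$$\pi_m\big((\mathcal B-Wx)\cap U_m\big)\ge\pi_t(\mathcal B)/200.\tag{7}$$

*Proof.* **The conditioned process.** Let $\nu$ be the law of $t$ independent columns conditioned on their sum lying in $\mathcal B$. Let $y_i$ be the sum of the first $i$, and set
$$u_i=\pi_{t-i}(\mathcal B-y_i),\qquad u_i'=\pi_{t-i}\big((\mathcal B-y_i)\cap U_{t-i}\big).$$
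The first $i$ columns have density $u_i/u_0$, so
$$\nu\{u_i<\beta u_0\}\le\beta\qquad(\beta>0).\tag{8}$$
Given $y_t$, each coordinate of $y_t-y_i$ is hypergeometric with mean at most $(1+\frac1{2q})p(t-i)$. For $i\le t-m$ the Chernoff bound therefore gives
$$\mathbb E_\nu[1-u_i'/u_i]=\nu\{y_t-y_i\notin U_{t-i}\}\le Ne^{-cpm/q^2}\le n^{-4}.\tag{9}$$
So, outside an event of probability $2n^{-2}$, we have both $u_i\ge n^{-2}u_0$ and $u_i'\ge(1-n^{-2})u_i$.

Let $\varrho_i$ be the density, relative to $\pi_1$, of column $i+1$ given the first $i$. Put $\epsilon_i=\mathbb E_{\pi_1}(\varrho_i-2)_+$, which is less than $1$. When the two inequalities above hold, $\varrho_i$ is a mixture that gives weight at least $1-n^{-2}$ to the density $R_1$ of Lemma 5, for a set of measure $u_i'\ge e^{-L-3\ell}$. For large $C_2$ that lemma gives $\|R_1\|_q\le1.1$. Then $\epsilon_i\le2(0.55)^q+n^{-2}\le2n^{-2}$. Consequently
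$$\mathbb E_\nu\,\epsilon_i\le4n^{-2}\qquad(i<t-m).\tag{10}$$

**Thinning.** Scan an infinite sequence of independent columns that begins with the first $3t$ columns of $W$. When $i<t-m$ columns have been accepted, compute $\varrho_i$ from them, and accept the next column $w$ with probability $\frac12\min\{\varrho_i(w),2\}$.

The overall chance of acceptance is $(1-\epsilon_i)/2$. The accepted column has a law within total variation distance $\epsilon_i$ of $\varrho_i\pi_1$. By (10) and a step-by-step coupling, the accepted sequence is within total variation distance $1/n$ of the first $t-m$ columns under $\nu$. In particular, the probability that some $\epsilon_i$ exceeds $0.1$ is $O(1/n)$. So with probability $1-o(1)$ the scan ends within $3t$ columns.

Record the first $3t$ decisions as $\omega\in\{0,1\}^{3t}$, using fair coins after the scan ends. Let $x(\omega)$ be the indicator of the first $t-m$ ones of $\omega$. If there are fewer, let it be the indicator of the first $t-m$ coordinates. Let $Q$ be the joint law of $(W,\omega)$, and let $\mathcal E$ be the event that $x(\omega)$ satisfies (7). By (8) and (9),
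$$Q(\mathcal E)\ge0.99-o(1).$$

**The decisions carry little information.** Let $P$ be the law under which $\omega$ is uniform and independent of $W$. The matrix $W$ has the same law under $P$ and $Q$.

A Bernoulli$(\beta)$ bit has relative entropy at most $(2\beta-1)^2$ with respect to a fair bit. So a decision made after $i$ acceptances contributes, on average, at most
$$\chi_i=\mathbb E_{\pi_1}(\min\{\varrho_i,2\}-1)^2\le1$$
to $\mathrm{KL}(Q\|P)$. If $\epsilon_i\le0.1$, the expected number of such decisions is at most $3$. Stages with $\epsilon_i>0.1$ contribute at most $3t\cdot O(1/n)=O(1)$ in all. Replacing the law of the accepted sequence by $\nu$ changes $\mathbb E\sum_i\chi_i$ by at most $t/n$.

For all $v\ge0$ we have $(\min\{v,2\}-1)^2\le3(v\ln v-v+1)$. The chain rule now gives
$$\mathrm{KL}(Q\|P)\le9\sum_i\mathbb E_\nu\mathbb E_{\pi_1}[\varrho_i\ln\varrho_i]+O(1)\le9\ln\frac1{u_0}+O(1)\le CL .$$

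Let $\mathcal W$ be the event that $P(\mathcal E\mid W)<\eta$. Then $P(\mathcal E\cap\mathcal W)\le\eta$, and data processing gives
$$Q(\mathcal E\cap\mathcal W)\le\frac{\mathrm{KL}(Q\|P)+\ln2}{\ln(1/\eta)}\le0.01$$
for $\eta=e^{-C'L}$, with $C'$ a large absolute constant. Hence $P(\mathcal W)=Q(\mathcal W)\le0.03$.

Let $S_0$ consist of $x(\omega)$ for $\lceil4/\eta\rceil$ independent uniform strings $\omega$. Its law does not depend on $\mathcal B$, and it fails with probability at most $0.03+e^{-4}<0.05$. ∎

**Lemma 7.** Let $L\ge1$, $pm\ge\ell^2$ and $2C_1qL\le m\le n$. Let $\mathcal A\subseteq U_m$ satisfy $\pi_m(\mathcal A)\ge e^{-L}$. Take $m$ groups of $\Lambda=\lceil C_3\ell\rceil$ independent columns, where $C_3$ is a large absolute constant. With probability at least $0.99$, one can pick a column from each group so that the sum lies in $\mathcal A$.

*Proof.* Lemma 5 gives $\|R_j\|_q<e^j$ for $1\le j\le m$, and we use nothing else about $\mathcal A$. For fixed $\mathcal A$, these norms and the success probability are continuous in $p$. So we may assume that $p$ is rational. Then, for arbitrarily large $D$, we can label the elements of $[D]$ by vectors so that a uniform element has the law of a column.

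Let $X=[m]\times[D]$. A *transversal* picks one element from each of the $m$ blocks of $X$. It is *good* if its labels sum to a point of $\mathcal A$. Let $\mathcal F$ consist of the sets that contain a good transversal.

Suppose that a cover $\mathcal G$ has $\sum_{E\in\mathcal G}(e^6/D)^{|E|}\le1/2$. Then $\emptyset\notin\mathcal G$. For $J\subseteq[m]$, let $\beta_J$ be the fraction of the $D^{|J|}$ partial transversals on $J$ that belong to $\mathcal G$. We have $\sum_{|J|=j}\beta_J\le e^{-6j}$.

A uniform good transversal always contains a member of $\mathcal G$, and its restriction to $J$ has density $R_{|J|}$. Two applications of Hölder's inequality give
$$1\le\sum_{j\ge1}e^j\sum_{|J|=j}\beta_J^{1-1/q}\le\sum_{j\ge1}e^j\binom mj^{1/q}e^{-6j(1-1/q)}\le\sum_{j\ge1}e^{-j}<1,$$
where we used $\binom mj^{1/q}\le e^j$. So no such cover exists.

By (T2), a random subset of density $C\ell/D$ lies in $\mathcal F$ with probability at least $1/2$. The union of eight independent such sets lies in $\mathcal F$ with probability at least $1-2^{-8}$. For large $C_3$, this union has at most $\Lambda$ elements in every block, except with probability $m2^{-\Lambda}=o(1)$. Hence independent uniform $\Lambda$-subsets of the blocks succeed with probability at least $0.99$. As $D\to\infty$, their labels converge in law to independent columns. ∎

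*Proof of Lemma 3.* For the first case, take $m=\lceil C_4\ell L\rceil$ with $C_4$ large. The upper bound on $L$ ensures that $m\Lambda\le t$. Form $m$ groups of $\Lambda$ coordinates among $3t+1,\dots,4t$. Let $S$ consist of all inputs obtained from a member of $S_0$ by activating one coordinate in each group. Then
$$\ln|S|\le CL+m\ln\Lambda\le L\ell^2 .$$
Condition on $S_0$ and the first $3t$ columns. If some $x\in S_0$ satisfies (7), apply Lemma 7 to $(\mathcal B-Wx)\cap U_m$, with $L+6$ in place of $L$. The overall success probability is at least $0.95\cdot0.99>0.9$.

For the second case, use Lemma 6 with $L=\ln n$ and $m=\lceil2C_2\ell^3/p\rceil$. Form $\lfloor t/m\rfloor\ge cd/\ell^3$ disjoint groups of $m$ coordinates among $3t+1,\dots,4t$. Let $S$ consist of all inputs obtained from a member of $S_0$ by activating one whole group, so that $|S|\le n^C$. Given (7), the groups succeed independently, each with probability at least $C_*\ell^3/(200d)$. For large $C_*$, one of them succeeds with probability at least $0.99$. ∎

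### Proofs of Theorems 2 and 3

Put $M=11\mu T$, so that $1/p\le M\le22\mu/p$. For each theorem we give a random test set, independent of $(G,W)$, on which the SMA fails with probability at least $0.8$ for every fixed $G$. By averaging, some fixed test set then contradicts the error bound of $1/2$. All test inputs have weight $t>\kappa n$.

**High sensitivity violates continuity.** Fix $G$, a set $S$ from Lemma 3, and the first $4t$ columns of $W$. Suppose that $z=Wx$ has $\mathrm{sen}_G(z)>M$ for some $x\in S$. Let
$$\beta=\Pr_{\xi\sim\pi_T}\big[d_H(G(z),G(z+\xi))>\mu T\big].$$
Then $M<\mu T+n\beta$, so $\beta>10T/n$. The remaining coordinates contain at least $n/(2T)$ disjoint groups of size $T$. Activating a group moves $x$ by distance $T$ and adds an independent copy of $\xi$ to $z$. So continuity fails at $x$ with probability at least $1-e^{-5}>0.99$.

*Proof of Theorem 2.* Suppose that $\ln K>C\mu\ell^4/p$ with $C$ large, and put $L=M\ell^2$. Since $\ln K\le n$, we have $M\le n$, and $L$ lies in the range of the first case of Lemma 3.

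Take $S$ from that case. Let $S'$ be an independent copy, moved to coordinates $4t+1,\dots,8t$. Then $|S\cup S'|\le2e^{M\ell^4}\le K$.

Fix $G$ and take $\mathcal B$ from Lemma 1. For large $n$ its measure is at least $e^{-L}$. If $\mathrm{sen}_G>M$ on $\mathcal B$, then continuity fails with probability at least $0.9\cdot0.99$.

Otherwise $G$ is constant on $\mathcal B$. With probability at least $0.9^2$ there are $x\in S$ and $x'\in S'$ with $Wx,Wx'\in\mathcal B$. Then $h(x)=h(x')$, although $d_H(x,x')=2t>A$. So orthogonality fails. ∎

*Proof of Theorem 3.* Suppose that $\mu<cB\sqrt d/n$ with $c$ small. Then $B>1$ and $M\le22cB/\sqrt d$. The test set consists of $S$ from the second case of Lemma 3, together with two fixed inputs $x,x'$ of weight $t$ and disjoint supports. It has at most $n^{C_0}$ elements for a suitable $C_0$.

Fix $G$. If $\{z\in\Omega:\mathrm{sen}_G(z)>M\}$ has measure at least $C_*\ell^3/d$, then continuity fails with probability at least $0.9\cdot0.99$. Otherwise
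$$\pi_t\{\mathrm{sen}_G>M\}\le2C_*\ell^3/d.$$

In this case, let $f$ be the parity of a random subset of the output bits of $G$, each included independently with probability $1/(2B)$. Two outputs at distance $\Delta$ have different parities with probability $\frac12(1-(1-1/B)^\Delta)$. This is at most $\min\{1,\Delta/B\}$, and it is at least $0.3$ when $\Delta>B$. In particular,
$$\mathbb E_f\,\mathrm{sen}_f(z)\le\min\{1,\mathrm{sen}_G(z)/B\}.$$
The vectors $Wx$ and $Wx'$ are independent with law $\pi_t$. By Lemma 2,
$$0.3\,\Pr[d_H(h(x),h(x'))>B]\le2\,\mathbb E_f\operatorname{Var}_{\pi_t}f\le C\sqrt d\Big(\frac MB+\frac{2C_*\ell^3}{d}\Big).$$
Since $d\ge\ell^7$, the right side is at most $0.06$ for small $c$ and large $n$. So orthogonality fails with probability at least $0.8$. ∎

### Proof of Theorem 4

Set $c_a=\frac1{16}\Phi(-3\sqrt{2/a})$ and $b_0=c_a/24$. The assumption $\ln K\le b_0r$ ensures that $m\le r$.

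**Stability.** Exactly one neuron of each pair fires, so $|h(x)|=r$ for every $x$.

**Continuity.** We have $r_k\le\sqrt d+1$. A change of $\zeta_k$ by one unit therefore crosses at most three thresholds and changes at most six outputs. So $h$ is $6\Delta$-Lipschitz on the whole cube, where $\Delta$ is the largest column weight of $W$.

Each column weight is $\mathrm{Bin}(2m,p)$. By the Chernoff bound, $\Delta\le12pm+2\log_2n$ with probability at least $1-1/n$. Moreover,
$$pm\le p+\frac{r\sqrt d}{n}+\frac{d\ln K}{b_0n}.$$
This gives the first value of $\mu$.

Under the additional assumptions, $2pm\le n^{-\epsilon/2}$ for large $n$. A column has weight at least $v=\lceil4/\epsilon\rceil$ with probability at most $(2pm)^v\le n^{-2}$. So $\Delta<4/\epsilon$ with probability at least $1-1/n$.

**Orthogonality.** Let $d_H(x,y)>an$. View inputs as sets, and assume by symmetry that $|y\setminus x|\ge an/2$. Write $\zeta_k(x)=X_0+X_1$ and $\zeta_k(y)=X_0+X_2$, where the three terms come from $x\cap y$, $x\setminus y$ and $y\setminus x$. They are independent and symmetric, with $\operatorname{Var}X_0\le2d$ and $\operatorname{Var}X_2\ge ad/2$. Chebyshev's inequality, symmetry and the Berry–Esseen theorem give, for large $n$,
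$$\Pr[-2\sqrt d\le X_0\le0]\ge\tfrac14,\qquad\Pr[X_1\le0]\ge\tfrac12,\qquad\Pr[X_2>3\sqrt d]\ge8c_a .$$
So with probability at least $c_a$ we have $\zeta_k(x)\le0$ and $\zeta_k(y)>\sqrt d$. In that event all $2r_k\ge r/m$ outputs of group $k$ differ.

The groups are independent. Hence more than $c_am/2$ of them have this property, except with probability $e^{-c_am/8}\le K^{-3}$. The output distance then exceeds $c_ar/2>b_0r$. A union bound over the pairs in $S$ gives failure probability at most $1/K\le1/n$. ∎

### Proof of Theorem 1

Since $\ell\le(c_0+1)\ln n$, condition (1) holds for large $n$. The lower bound follows from $\mu\ge1$ and Theorems 2 and 3, with $B=br$. The upper bound is Theorem 4, whose network has width $2m\le n$. ∎
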